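\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Pointwise Proof for\\ Performance-Based Pricing in the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain, Mai and Vazirani proposed a water-filling scheme by which a cloud provider collects a prescribed expected payment while keeping its customer's profit steady. We give a short proof of their main theorem. For a demand distribution with finite support and a non-negative expected payment, the scheme gives the unique non-negative price on that support which collects the payment and minimizes the absolute central moment of profit of any order $\rho>1$. It also maximizes the minimum profit, which is non-negative whenever the revenues and the expected profit are. The proof subtracts one linear term from the objective, after which water-filling is optimal at each demand separately. The price is computed exactly in $O(N\log V)$ operations by bisection, for $N$ demands with integer revenues in $[0,V]$, and in $O(N)$ operations by a standard median search, for arbitrary real revenues.
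\end{abstract}

\section{Introduction}

A small company that rents its machines from a cloud provider owes the rent on bad days as well as good ones. A large provider can absorb this risk by charging less when the company earns little and more when it earns a lot, leaving the average bill unchanged. Jain, Mai and Vazirani \cite{JMV} asked for the best way to do so with non-negative prices. Their answer is to fix a level $L$, let the customer keep all revenue up to $L$, and charge the excess. Their main theorem \cite[Theorem 4.2]{JMV} says that this one rule minimizes all moments of order $\rho>1$ of the deviation of profit from its mean, and that it is also best in the worst case.

The moment claim compares two averages, and the comparison is false term by term. In this paper we rewrite the averages so that it becomes true term by term.

\subsection{Related work}
\label{sec.related}

The proof in \cite{JMV} is an exchange argument. It establishes a two-variable perturbation lemma, selects two demands with unequal profits, and moves payment between them, in an amount small enough to preserve feasibility. The aim is to show that every other price can be improved. To conclude, one also needs a minimizer to exist, a compactness step that is left implicit there.

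The underlying optimization problem is much older. If revenue is read as a loss and price as an indemnity, the scheme is insurance with deductible $L$. Its optimality is due to Borch \cite{Borch} for variance, to Arrow \cite{Arrow} for expected utility, and to Ohlin \cite{Ohlin} for convex measures of dispersion. Ohlin uses a crossing property of distribution functions, and Gollier and Schlesinger \cite{GS} use stochastic dominance. The same phenomenon appears in resource allocation \cite{SGH} and, recently, in the deleveraging of trading accounts \cite[Lemma A.7]{CHMN}.

The shortest earlier argument we know for all $\rho$ is the tangent-line proof of Arrow's theorem in Bowers et al.\ \cite[Chapter 1]{Bowers}. Let $w^*$ be the water-filling profit, $w$ a competing profit with the same mean $\mu$, and $\phi(t)=|t-\mu|^\rho$. Adapted to this setting, that proof averages the chain
\begin{equation}
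\label{eq:tangent}
\phi(w)-\phi(w^*)\;\ge\;\phi'(w^*)(w-w^*)\;\ge\;\phi'(L)(w-w^*).
\end{equation}
The first inequality is the tangent inequality for convex functions, applied at each value of $w^*$. The second is checked by cases on the sign of $w-w^*$.

For variance alone there is a quicker argument, which is the closest ancestor of ours: $|w^*-L|\le|w-L|$ holds everywhere, so one squares and averages \cite[Section 1.4]{Kaas}.

\subsection{Our results and techniques}

We make the quick argument for variance work for every $\rho>1$. All competitors have the same mean, so subtracting a multiple of $t$ from $|t-\mu|^\rho$ does not change their ranking. We choose the multiple that moves the minimum of this function from $\mu$ to $L$. At each demand, the best profit is then the one closest to $L$ that does not exceed the revenue, and this is the water-filling profit.

This gives optimality and uniqueness together. It needs no exchange, compactness argument or stochastic order, and it uses neither inequality of \eqref{eq:tangent}. The only analytic input is the sign of one derivative. The two worst-case claims follow from the observation that $L\ge\mu$, which also gives the optimal minimum profit in closed form.

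The tools are classical. Subtracting a multiple of a constraint is Lagrangian relaxation in the elementary form of Everett \cite{Everett}, and state-by-state optimization is familiar in insurance design \cite{Raviv}. The median search of Section~\ref{sec.median} is a case of Brucker's method \cite{Brucker}. Our contribution is the short, complete proof assembled from them. The saving over \cite{JMV} is substantial; the saving over \eqref{eq:tangent}, which is already brief, is modest.

\section{An illustrative example}

Suppose revenue is $0$, $5$ or $7$ with equal probabilities, and the provider must collect $2$ on average. The mean profit is $\mu=2$. Water-filling has level $L=3$, charges $(0,2,4)$ and leaves the profits $(0,3,3)$. A rival scheme charges $(0,3,3)$ and leaves $(0,2,4)$. For $\rho=3$ we get the following values.
\[
\begin{array}{l|c|c|c}
 & \text{profit } t & |t-2|^3 & |t-2|^3-3t\\ \hline
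\text{water-filling} & (0,3,3) & (8,1,1) & (8,-8,-8)\\
\text{rival} & (0,2,4) & (8,0,8) & (8,-6,-4)
\end{array}
\]
Measured by $|t-2|^3$, water-filling is better on average but worse at the second demand. Subtracting $3t$ lowers both averages by $6$. After that, water-filling is at least as good at all three demands.

\section{Model and definitions}
\label{sec.model}

We use the model of \cite{JMV}. The customer's demand $\rr$ has probability mass function $f$, whose support $S$ has $N$ elements. For $g:S\to\R$, write $\E[g]=\sum_{\rr\in S}g(\rr)f(\rr)$. We are given a revenue function $v:S\to\R$ and a starting price function $q:S\to\R$ with $\E[q]\ge0$. Put
\[
\mu=\E[v]-\E[q],\qquad V=\max_S v,\qquad x_+=\max(x,0).
\]

\begin{definition}
A price function $p:S\to\R$ is \emph{fair} if $\E[p]=\E[q]$. It is \emph{admissible} if it is fair and $p\ge0$.
\end{definition}

In terms of the profit $w=v-p$, admissibility says exactly that
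\begin{equation}
\label{eq:admissible}
w\le v\qquad\text{and}\qquad\E[w]=\mu.
\end{equation}

\begin{definition}
A \emph{steady-profit price function} is an admissible price function that minimizes $\E\bigl[|v-p-\mu|^\rho\bigr]$ among admissible $p$, for every $\rho>1$.
\end{definition}

\begin{remark}
We have made explicit some conventions that the statement in \cite{JMV} needs. If $\E[q]<0$, no price is admissible. At a demand of probability zero, the price could not be unique. No admissible price avoids losses unless $v\ge0$ and $\mu\ge0$, by \eqref{eq:admissible}.

Finally, the moment is printed in \cite{JMV} without absolute values, but signed powers cannot be meant. Take $f=(\frac14,\frac34)$, $v\equiv2$ and $q\equiv1$. The only admissible price with zero variance of profit is $p\equiv1$, whose signed third moment is $0$. The admissible price $(4,0)$ has signed third moment $-6$.
\end{remark}

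Running times count arithmetic operations and comparisons, and $\log V$ stands for $\log\max(V,2)$.

\section{The water-filling algorithm}
\label{sec.water}

The algorithm of \cite{JMV} is restated in Figure~\ref{alg:main}. It leaves the customer the profit
\[
w^*=v-(v-L)_+=\min(v,L).
\]

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
$\textsc{WaterlevelPricing}(f,q,v)$
\begin{enumerate}
\item By binary search, find a level $L$ with $\E[(v-L)_+]=\E[q]$, or equivalently, with $\E[\min(v,L)]=\mu$.
\item Output $p^*=(v-L)_+$.
\end{enumerate}
\end{minipage}}
\caption{The water-filling price.}
\label{alg:main}
\end{figure}

The analysis rests on one fact about a function of one variable.

\begin{lemma}
\label{lem:valley}
Let $\rho>1$ and $L\ge\mu$. Put $c=\rho(L-\mu)^{\rho-1}$ and $\psi(t)=|t-\mu|^\rho-ct$. For every real $a$, the unique minimizer of $\psi$ on $(-\infty,a]$ is $\min(a,L)$.
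\end{lemma}

\begin{proof}
The derivative $\psi'(t)=\rho\operatorname{sgn}(t-\mu)|t-\mu|^{\rho-1}-c$ is strictly increasing and vanishes at $L$. So $\psi$ strictly decreases up to $L$ and strictly increases after it.
\end{proof}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec.model}, a level $L$ exists, so that $p^*$ is admissible, and the following hold.
\begin{enumerate}
\item For each $\rho>1$, $p^*$ is the unique admissible minimizer of $\E\bigl[|v-p-\mu|^\rho\bigr]$. In particular, it is the unique steady-profit price function.
\item The minimum profit under $p^*$ is $\beta=\min(\mu,\min_S v)$, and no admissible price has a larger one. In particular, the profit is always non-negative if $v\ge0$ and $\mu\ge0$.
\item If the revenues are non-negative integers, bisection computes $p^*$ exactly in time $O(N\log V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $G(t)=\E[\min(v,t)]$ is continuous, and $G(\mu)\le\mu\le\E[v]=G(V)$. Hence $G(L)=\mu$ for some $L$. Any such $L$ satisfies $\mu=G(L)\le L$. Let $w$ be the profit under any admissible price.

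\smallskip
(1) Since $w\le v$, Lemma~\ref{lem:valley} with $a=v(\rr)$ gives $\psi(w(\rr))\ge\psi(w^*(\rr))$ for every $\rr$, strictly wherever $w(\rr)\ne w^*(\rr)$. Both profits have mean $\mu$, so averaging yields
\[
\E\bigl[|w-\mu|^\rho\bigr]-c\mu\;\ge\;\E\bigl[|w^*-\mu|^\rho\bigr]-c\mu,
\]
with equality only if $w=w^*$.

\smallskip
(2) By \eqref{eq:admissible}, $\min_S w\le\beta$, and this applies to $w^*$ too. Since $L\ge\mu$, we have $w^*=\min(v,L)\ge\beta$ everywhere.

\smallskip
(3) If $\mu\le0$, take $L=\mu$. Otherwise $G(0)=0<\mu\le G(V)$, and bisection finds an integer $k$ with $G(k)<\mu\le G(k+1)$. This takes $O(\log V)$ evaluations of $G$, each in time $O(N)$. No revenue lies strictly between $k$ and $k+1$, so $G$ is affine on $[k,k+1]$, and linear interpolation gives $L$ exactly.
\end{proof}

Integrality is used only in part 3, and Section~\ref{sec.median} removes it. The theorem also gives the incentive compatibility asserted in \cite{JMV}.

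\begin{corollary}
With $f$ and $q$ fixed, a customer who misreports $v$ cannot change the expected profit, raise the minimum profit, or lower an absolute central moment of profit of order $\rho>1$.
\end{corollary}

\begin{proof}
Admissibility of a price depends only on $f$ and $q$. Every report therefore leads to an admissible price, and Theorem~\ref{thm:main} applies with the true $v$.
\end{proof}

\section{A median search for real revenues}
\label{sec.median}

A count of $\log V$ bisection steps presumes a smallest unit of money. Without one, the binary search can be run on the revenue values themselves, as in \cite{Brucker}. We use the fact that the $k$th smallest of $n$ numbers can be found in time $O(n)$ \cite{BFPRT}.

\begin{theorem}
In the model of Section~\ref{sec.model}, with arbitrary real revenues, $L$ and $p^*$ can be computed exactly in time $O(N)$, and hence in time $O(N\log V)$.
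\end{theorem}

\begin{proof}
Consider a list of $n\ge1$ pairs $(v_i,f_i)$ with $f_i>0$, and a target $Q\ge0$. Put $F(t)=\sum_i f_i(v_i-t)_+$. We find, recursively, a level $L\le\max_i v_i$ with $F(L)=Q$. The theorem is the case of the full list of revenues and probabilities, with $Q=\E[q]$.

If $n=1$, return $v_1-Q/f_1$. Otherwise let $t$ be the $\lceil n/2\rceil$th smallest $v_i$ and shorten the list as follows, writing $\widetilde F$ for the function of the new list.
\begin{itemize}
\item If $F(t)>Q$, keep only the pairs with $v_i>t$; there is at least one, as $F(t)>0$. Recurse with target $Q$. The result satisfies $\widetilde F(L)=Q<F(t)=\widetilde F(t)$. Since $\widetilde F$ is non-increasing, $L>t$, and so $F(L)=\widetilde F(L)=Q$.
\item If $F(t)\le Q$, merge the pairs with $v_i\ge t$ into one pair with revenue $t$ and their total weight. Recurse with target $Q-F(t)$. The result satisfies $L\le t$, and so $F(L)=F(t)+\widetilde F(L)=Q$.
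\end{itemize}
A step takes time $O(n)$ and leaves at most $\lceil n/2\rceil$ pairs, so the total time is $O(N)$.
\end{proof}

\section{Discussion}

The proof explains why one price serves all exponents. Changing $\rho$ changes the slope $c$ that is subtracted, but the minimum of $\psi$ stays at $L$, and $L$ is determined by fairness alone. For the same reason, $|t-\mu|^\rho$ may be replaced by any convex function $\phi:\R\to\R$. If $c$ is a subgradient of $\phi$ at $L$, then $\phi(t)-ct$ is non-increasing up to $L$ and non-decreasing after it. Thus $p^*$ minimizes $\E[\phi(v-p)]$ among admissible prices, uniquely so when $\phi$ is strictly convex.

The argument does depend on fairness being the only constraint that links different demands. It therefore does not cover the second scheme of \cite{JMV}, in which the price must be linear in the resources rented.

\end{document}
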